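# A Short Proof of Sparse Recovery by $\ell_q$ Minimization for $0<q\le 1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Foucart and Lai, which derives exact and stable recovery by $\ell_q$ minimization from a bound on the condition numbers of column submatrices. Earlier arguments decompose a null vector into many sparse pieces and then sum or average over them. We use one sign vector instead, and apply the hypothesis once, to one submatrix. We obtain the full theorem, with an error constant depending only on $q$. A small change of coefficients also gives the restricted isometry conditions of Cai and Zhang and of Song and Xia.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix and let $1\le k\le n$. A vector is $k$-sparse if at most $k$ of its entries are nonzero. To reconstruct a sparse or nearly sparse $x\in\mathbb R^n$ from $Ax$, one fixes $0<q\le1$ and solves

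$$\min\{\|z\|_q^q,\ z\in\mathbb R^n,\ Az=Ax\},\qquad \|z\|_q^q:=\sum_{i=1}^n|z_i|^q. \tag{1}$$

Minimizers exist because the objective is continuous and coercive. We write $\Delta_qAx$ for any one of them. Its distance to $x$ is to be compared with

$$\sigma_k(x)_q:=\min\{\|x-z\|_q,\ z\text{ is $k$-sparse}\}.$$

Most conditions for recovery involve the restricted isometry constant $\delta_s$, the least $\delta$ such that $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ for all $s$-sparse $z$. The manuscript [Foucart and Lai'08] ([7]) uses instead

$$\operatorname{cond}_s(A)^2:=\max_{1\le\#(T)\le s}\frac{\lambda_{\max}(A_T^{\top}A_T)}{\lambda_{\min}(A_T^{\top}A_T)}.$$

Here $A_T$ consists of the columns indexed by $T$, and the ratio is $+\infty$ if these columns are dependent. Our purpose is to prove the main theorem of that manuscript, its Theorem 1.5, in the following form.

**Theorem 1.1** *Let $0<q\le1$, and assume that some integer $\ell\ge k$ satisfies*

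$$c:=\operatorname{cond}_{2\ell}(A)^2<1+2\left(\frac{\ell}{k}\right)^{2/q-1}. \tag{2}$$

*Then, for every $x\in\mathbb R^n$ and every minimizer $\Delta_qAx$,*

$$\|x-\Delta_qAx\|_q\le C\,\sigma_k(x)_q\quad\text{and}\quad\|x-\Delta_qAx\|_2\le\frac{C}{k^{1/q-1/2}}\,\sigma_k(x)_q, \tag{3}$$

*where $C=\big(4/(1-2^{-q/2})\big)^{1/q}$. In particular, a $k$-sparse $x$ is the only solution of Eq. (1).*

The statement in [7] asks for $\ell>k$ and lets $C$ depend on $c$ as well as $q$. The choices $\ell=k$ and $\ell=k+1$ give the two consequences singled out there.

**Corollary 1.1** *If $\operatorname{cond}_{2k}(A)^2<3$, then Eq. (1) recovers all $k$-sparse vectors for every $q\in(0,1]$. If $\operatorname{cond}_{2k+2}(A)<\infty$, it does so for all sufficiently small $q>0$.*

Two methods have been used for results of this kind. The first, from [Candès, Romberg and Tao'06] ([4]), sorts a null vector, cuts it into blocks, and estimates each block by the preceding one. For $q=1$, refinements of it give the conditions $\delta_{2k}<\sqrt2-1$ in [3] and $\delta_{2k}<4/\sqrt{41}$ in [1]. The proof in [7] follows this method, but it has a gap: a polarization bound valid for two disjoint blocks is also applied to a block paired with itself. The published version [8] assumes the more restrictive condition

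$$\gamma_{2\ell}<1+4(\sqrt2-1)(\ell/k)^{1/q-1/2},\qquad \gamma_s:=\frac{\max_{\#(T)\le s}\lambda_{\max}(A_T^{\top}A_T)}{\min_{\#(T)\le s}\lambda_{\min}(A_T^{\top}A_T)}.$$

Note that $\gamma_s\ge\operatorname{cond}_s(A)^2$. The inequality can be strict, since the two extreme eigenvalues in $\gamma_s$ may come from different submatrices.

The second method is the one closest to ours. It gives the following result, due to Cai and Zhang for $q=1$ and to Song and Xia for $q<1$.

**Theorem 1.2** ([Cai and Zhang'14] [2], [Song and Xia'13] [10]) *If an integer $\ell\ge1$ satisfies*

$$\delta_{k+\ell}<\left(1+(k/\ell)^{2/q-1}\right)^{-1/2},$$

*then Eq. (1) recovers all $k$-sparse vectors.*

After rescaling $A$, this yields the exact recovery in Theorem 1.1 when Eq. (2) is assumed for $\gamma_{2\ell}$. It is the simplest earlier route that we know to the whole range of $q$ and $\ell$. Its proof has four stages:

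1. split a null vector at a threshold;
2. write the small part as a convex combination of sparse vectors, by a lemma proved by induction (see also [11]);
3. apply a quadratic identity to this weighted family of vectors;
4. bound every term and tune the free parameters.

The same decomposition is still used in the recent paper [12].

We keep the first stage and replace the other three. We choose one sign vector $v$ and expand one square to get $\|A(2h-v)\|_2\le\|Av\|_2$, where $h$ is the large part of the null vector. The definition of the condition number then bounds $h$. Since only one submatrix occurs, the argument works with $\operatorname{cond}_{2\ell}(A)$ itself and needs no eigenvalue bounds common to all submatrices.

Section 2 contains the proof of Theorem 1.1, which relies on none of the results cited. It is followed by a variant containing Theorem 1.2 and by a remark on the origin of the ingredients.

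## 2 Proof of Main Results

For an index set $S$, we write $\overline S$ for its complement and $z_S$ for the vector equal to $z$ on $S$ and to zero elsewhere. If $c=\operatorname{cond}_s(A)^2$ is finite and $a,b$ are supported in a common set $T$ of at most $s$ indices, then

$$\|Aa\|_2\le\|Ab\|_2\quad\Longrightarrow\quad\|a\|_2^2\le c\,\|b\|_2^2. \tag{4}$$

Indeed, $\lambda_{\min}\|a\|_2^2\le\|Aa\|_2^2\le\|Ab\|_2^2\le\lambda_{\max}\|b\|_2^2$, where the eigenvalues are those of $A_T^{\top}A_T$.

**Proof of Theorem 1.1.**

**Step 1: Null space property.** We claim that every $\eta\in\ker(A)$ and every $S$ with $\#(S)\le k$ satisfy

$$\|\eta_S\|_2^2\le\frac{c-1}{4}\,\ell^{1-2/q}\|\eta_{\overline S}\|_q^2,\qquad \|\eta\|_2^2\le\Big(\frac{c-1}{4}+1\Big)\ell^{1-2/q}\|\eta_{\overline S}\|_q^2. \tag{5}$$

If $\eta_{\overline S}=0$, then $\eta=0$ by Eq. (4) with $b=0$. Otherwise, scale $\eta$ so that $\|\eta_{\overline S}\|_q^q=\ell$, which makes $\ell^{1-2/q}\|\eta_{\overline S}\|_q^2=\ell$. Put

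$$L:=\{i\notin S,\ |\eta_i|>1\},\qquad h:=\eta_{S\cup L},\qquad w:=\eta-h,\qquad r:=\ell-\#(L).$$

All entries of $w$ lie in $[-1,1]$, so

$$\|w\|_2^2\le\|w\|_1\le\|w\|_q^q\le r. \tag{6}$$

Let $g:=A^{\top}Ah$. Among the indices outside $S\cup L$, let $U$ consist of $r$ with the largest $|g_i|$, or of all of them if there are fewer than $r$. Define

$$v:=\operatorname{sign}(g_U).$$

Let $t$ be the largest $|g_i|$ outside $S\cup L\cup U$, with $t=0$ if no index remains. Then $|g_i|\ge t$ on $U$, and $tr=t\,\#(U)$. From $Ah=-Aw$, $|w_i|\le1$ and $\|w\|_1\le r$, we get

$$\|Ah\|_2^2=-\langle g,w\rangle\le t\|w\|_1+\sum_{i\in U}(|g_i|-t)\le\sum_{i\in U}|g_i|=\langle Ah,Av\rangle. \tag{7}$$

By expanding the square, we see that Eq. (7) says

$$\|A(2h-v)\|_2^2\le\|Av\|_2^2.$$

The vectors $h$ and $v$ have disjoint supports within $S\cup L\cup U$, a set of at most $k+\ell\le2\ell$ indices. Hence Eq. (4) gives $4\|h\|_2^2+\|v\|_2^2\le c\|v\|_2^2$, and so

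$$\|h\|_2^2\le\frac{c-1}{4}\,\|v\|_2^2\le\frac{c-1}{4}\,\ell. \tag{8}$$

This proves Eq. (5), because $\|\eta_S\|_2\le\|h\|_2$ and, by Eq. (6), $\|\eta\|_2^2\le\|h\|_2^2+\ell$.

**Step 2: $\ell_q$-estimate.** Take $\eta:=x-\Delta_qAx\in\ker(A)$. Let $S$ index $k$ entries of $x$ of largest modulus, so that $\|x_{\overline S}\|_q=\sigma_k(x)_q$. The hypothesis Eq. (2) can be written as

$$\frac{c-1}{4}\,\ell^{1-2/q}<\frac12\,k^{1-2/q}. \tag{9}$$

With $\rho:=2^{-1/2}$, Hölder's inequality and Eq. (5) therefore give

$$\|\eta_S\|_q\le k^{1/q-1/2}\|\eta_S\|_2\le\rho\,\|\eta_{\overline S}\|_q. \tag{10}$$

By minimality and the triangle inequality for $\|\cdot\|_q^q$,

$$\|x_S\|_q^q+\|x_{\overline S}\|_q^q\ge\|x-\eta\|_q^q\ge\|x_S\|_q^q-\|\eta_S\|_q^q+\|\eta_{\overline S}\|_q^q-\|x_{\overline S}\|_q^q.$$

Together with Eq. (10), this yields

$$\|\eta_{\overline S}\|_q^q\le\frac{2}{1-\rho^q}\,\sigma_k(x)_q^q. \tag{11}$$

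The first estimate in Eq. (3) follows, since $\|\eta\|_q^q\le2\|\eta_{\overline S}\|_q^q$ by Eq. (10).

**Step 3: $\ell_2$-estimate.** Eq. (5), Eq. (9) and $\ell\ge k$ give

$$\|\eta\|_2^2\le\tfrac32\,k^{1-2/q}\|\eta_{\overline S}\|_q^2.$$

As $\sqrt{3/2}\le2^{1/q}$, Eq. (11) gives the second estimate in Eq. (3). Finally, if $x$ is $k$-sparse, then $\sigma_k(x)_q=0$, so every minimizer equals $x$. ∎

The pair $2h-v$, $v$ was chosen for simplicity. Another pair gives a larger range.

**Theorem 2.1** *Let $0<q\le1$, let $\ell\ge1$ be an integer, and assume that $c:=\operatorname{cond}_{k+\ell}(A)^2$ is finite and satisfies*

$$\rho:=\frac{c-1}{2\sqrt c}\left(\frac k\ell\right)^{1/q-1/2}<1.$$

*Then, with $D:=\big(2/(1-\rho^q)\big)^{1/q}$, every $x\in\mathbb R^n$ and every minimizer $\Delta_qAx$ satisfy*

$$\|x-\Delta_qAx\|_q\le2^{1/q}D\,\sigma_k(x)_q,\qquad\|x-\Delta_qAx\|_2\le\frac{c+1}{2\sqrt c}\,\frac{D}{\ell^{1/q-1/2}}\,\sigma_k(x)_q.$$

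**Proof.** Step 1 applies Eq. (4) only to sets of at most $k+\ell$ indices, so it remains valid for the present $c$ and $\ell$. In its notation, put

$$a:=2c\,h-(c-1)v,\qquad b:=2h+(c-1)v.$$

By Eq. (7),

$$\|Aa\|_2^2-\|Ab\|_2^2=4(c^2-1)\big(\|Ah\|_2^2-\langle Ah,Av\rangle\big)\le0.$$

Eq. (4) now gives $4c(c-1)\|h\|_2^2\le(c-1)^3\|v\|_2^2$. For $c>1$, this implies

$$\|h\|_2^2\le\frac{(c-1)^2}{4c}\,\ell,$$

and for $c=1$ the same bound follows from Eq. (8). Thus Eq. (5) holds with $(c-1)^2/(4c)$ in place of $(c-1)/4$. Its first inequality gives Eq. (10) with the present $\rho$, and hence Eq. (11) and the $\ell_q$-estimate. Its second inequality and Eq. (11) give the $\ell_2$-estimate, because $(c-1)^2/(4c)+1=(c+1)^2/(4c)$. ∎

Theorem 1.2 is a special case. If $\delta:=\delta_{k+\ell}<1$, then $c\le(1+\delta)/(1-\delta)$, and so

$$\frac{c-1}{2\sqrt c}\le\frac{\delta}{\sqrt{1-\delta^2}}.$$

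The hypothesis of Theorem 1.2 says that the right side is less than $(\ell/k)^{1/q-1/2}$. For $q=1$ and $\ell=k$, we recover the condition $\delta_{2k}<1/\sqrt2$, whose constant cannot be increased uniformly in $k$ (cf. [2, Theorem 2.2]).

We end with a remark on the origin of the ingredients. The threshold splitting leading to Eq. (6) comes from [2], and from [10] for $q<1$. The estimate in Eq. (7) is the familiar greedy bound for the fractional knapsack problem. It is the dual counterpart of the convex decomposition in [2, 11]. The saving comes from observing that only the one linear functional $\langle A^{\top}Ah,\cdot\rangle$ has to be controlled, and that its maximizer $v$ can be written down and inserted directly into Eq. (4). Singling out the columns outside a support that correlate most with a given vector goes back at least to [5]. Two combinations of $h$ and a sparse vector are compared, in averaged form, in [2], and the computation in Theorem 2.1 is a version of Wielandt's inequality (cf. [9, Section 7.4]). Step 2 is the standard passage from a null space property to an error bound, as in [6, 7].
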